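\documentclass{article}

\usepackage[a4paper, left=3cm, right=3cm, top=3cm]{geometry}
\usepackage{amsmath, amssymb, mathtools, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Sign reversal of state-stratified log-rank statistics and the price of a claim of benefit in progressive Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Danzer et al.\ (2023) obtained adaptive tests for $d$ time-to-event endpoints by stratifying log-rank statistics on the current state of a Markov model. Their null hypothesis is equality of the arms. We ask how far these tests extend to the hypothesis that treatment postpones no event in any patient. For models whose state is the set of endpoints reached so far, we characterise the nonnegative combinations of the statistics whose limit cannot favour such a treatment. All $d$ components can favour it at once, even when both arms are Markovian. For constant pooled rates, events that raise each other's hazards and a positive minimum follow-up, this is possible if all relative risks exceed $d/(d-1)$ and impossible if none does.\\
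We then bound the power of every test, adaptive or not, that keeps its level under this hypothesis. In a time-homogeneous progressive model in which the absolute reduction of the exit rate is nondecreasing in the stage, no such test beats the best test based only on survival up to the horizon and the last stage reached. For a chain with nondecreasing rates, a common hazard ratio and a common follow-up time, the bound is attained asymptotically. The required sample size then exceeds that of the one-sided stratified test by a factor that is at most $d$ and can be arbitrarily close to $d$.
\end{abstract}

\textbf{Keywords:} adaptive design, log-rank test, multi-state model, stochastic order, power bound

\section{Introduction}
Adaptive survival trials rely on the independent increments of the log-rank statistic. This argument fails when interim decisions use a second, correlated endpoint \cite{BauerPosch}, and so it does not carry over to the multivariate log-rank tests of \cite{WeiLachin, Lin}. Danzer, Faldum, Simon, Hero and Schmidt \cite{Danzer} removed the obstacle for Markovian multi-state models. They compare each patient only with patients in the same current state, a stratification familiar from recurrent event analysis \cite{PWP}. The result is an adaptive test of equality of the two arms.

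A confirmatory trial, however, is meant to establish benefit. In \cite{Danzer}, a negative component of the statistic is read as an advantage of the experimental arm. One-sided and closed versions of the test are proposed as extensions, with a warning about undesirable alternatives \cite{Bloch}. We examine these extensions against a minimal requirement: a treatment that postpones no event in any patient should be declared beneficial with probability at most $\alpha$.

For one endpoint, this is the strong null hypothesis of Magirr and Burman \cite{MagirrBurman}, whose work is the closest to ours. They showed that weighted log-rank tests can violate it, and proposed monotone scores as a remedy. Our sufficient condition extends their coupling argument. It is also well known that conditioning on intermediate events hampers causal interpretation \cite{Buhler}, and that stratification on baseline covariates can invalidate a log-rank test of a marginal hypothesis when the effects in the strata have opposite signs \cite{MagirrJimenez}. Schmidt and Danzer \cite{SchmidtDanzer} have since constructed different adaptive statistics for the marginal distribution of overall survival. To our knowledge, it has not been determined when the statistics of \cite{Danzer} have a reliable sign, nor how much of their power any other test could retain.

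We address both questions. First, we give a necessary and sufficient condition for a reliable sign in terms of the transition rates of the pooled, blinded sample. Under constant pooled rates it leads to a sharp threshold for the reversal of \emph{all} components. For two exchangeable endpoints and a positive minimum follow-up, the threshold is that one event doubles the hazard of the other. Second, we prove a finite-sample power bound for all tests in time-homogeneous progressive models with nondecreasing absolute effects. For chains with nondecreasing rates, a common hazard ratio and a common follow-up time, we show that it is asymptotically exact.

Section \ref{sec:example} presents an explicit example. Section \ref{sec:framework} fixes the notation, Section \ref{sec:sign} describes the criterion and the threshold, and Section \ref{sec:designs} describes the power bound. Section \ref{sec:application} applies the results to the scenarios of \cite{Danzer}, and Section \ref{sec:discussion} discusses their scope. The formal statements and their proofs are in the Appendix.

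\section{Main example: progression, toxicity and death}\label{sec:example}
Let every patient have a first event at time $T_{(1)}$ and die at $T_{(2)}$. The gap $T_{(2)}-T_{(1)}$ is independent of $T_{(1)}$ and exponential with rate $\beta_g$ in group $g$. Allocation is 1:1, and
\begin{align*}
\text{control } (g=0):&\quad \PP[T_{(1)}>s]=\tfrac12(3e^{-s}-e^{-2s}), &\beta_0&=4,\\
\text{experimental } (g=1):&\quad \PP[T_{(1)}>s]=\tfrac12(e^{-s}+e^{-2s}), &\beta_1&=\tfrac43 .
\end{align*}
Both arms are Markovian. Put $x(s)\coloneqq e^{-s}-e^{-2s}$. By the forward equation, the probability of being between the two events at time $s$ is $x(s)/2$ under control and $3x(s)/2$ under treatment. Hence $T_{(2)}$ has density $2x$ in both arms, and
\[
\PP[T_{(1)}\le u\mid T_{(2)}=v]=\frac{x(u)}{x(v)}\,e^{-\beta_g(v-u)},\qquad 0<u\le v .
\]
This is larger under treatment. The arms can therefore be coupled so that treatment brings forward the first event of every patient and leaves the time of death unchanged. The median of $T_{(1)}$ is halved, from $0.962$ to $0.481$. In the pooled sample, the two transitions have the constant rates $1$ and $2$.

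Suppose first that the first event is progression, and that the endpoints are progression-free survival (PFS) and overall survival (OS). Let $C$ be a bounded independent follow-up time and $Y\coloneqq e^{-C}$. By Lemma \ref{lem:limit}, the statistics of \cite{Danzer} satisfy
\[
\frac{U^{\text{PFS}}}{\sqrt n}\overset{\PP}{\to}\frac14\,\E\!\int_0^C\! e^{-2s}ds=\frac{\E[1-Y^2]}{8},\qquad
\frac{U^{\text{OS}}}{\sqrt n}\overset{\PP}{\to}-\frac12\,\E\!\int_0^C\! x(s)\,ds=-\frac{\E[(1-Y)^2]}{4}.
\]
The OS component favours the treatment. If $C>\log 3$, so does the sum of the components. The PFS component still gives a warning.

The warning disappears in the efficacy--toxicity model of \cite[Figure 2]{Danzer}. Let a fair coin decide whether the first event is progression or toxicity. The endpoints are ``progression or death'' and ``toxicity or death''. Each receives half of both contributions above, so that
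\begin{equation}\label{eq:example}
\frac{U^{c}}{\sqrt n}\overset{\PP}{\to}-\frac{\E[(1-Y)(1-3Y)]}{16},\qquad c=1,2 .
\end{equation}
If $C>\log 3$, \emph{both} components favour a treatment that helps nobody. The effect is of a practically relevant size. The variance estimators of \cite{Danzer} never exceed $1/4$. For $C\ge4$, the leading term of each standardised component is therefore below $-0.1159\sqrt n$, which is about $-2$ at $n=300$.

The limits change continuously if all event times in the experimental arm are multiplied by a constant slightly below $1$. The reversal thus persists for a treatment that makes every event, including death, strictly earlier.

\section{General framework}\label{sec:framework}
A patient has event times $T^1,\dots,T^d>0$, which may coincide. The state at time $s$ since randomisation is the set $X(s)\coloneqq\{c: T^c\le s\}$. A diagram specifies the possible states, including $\emptyset$, and the possible transitions $j\to k$, where $j\subsetneq k$. We assume that a state $k$ can be reached from every state $j\subsetneq k$. The illness-death model has the states $\emptyset$, $\{\text{PFS}\}$ and $\{\text{PFS},\text{OS}\}$. The efficacy--toxicity model has all subsets of $\{1,2\}$ as states, since the course after both endpoints does not enter the statistics.

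Patients $i=1,\dots,n$ are independent and identically distributed, with treatment indicator $Z_i$ and $\PP[Z_i=1]=\pi\in(0,1)$. Let $P_g$ be the law of $X$ on $[0,\tau]$ in group $g$. The horizon $\tau$ is finite unless stated otherwise. At calendar time $t$, a patient has been followed for a time $C(t)\le\tau$ that is independent of $(Z,X)$. We write $G_t(s)\coloneqq\PP[C(t)>s]$.

We call $(P_0,P_1)$ a \emph{no-benefit pair} if there is a coupling of $X_0\sim P_0$ and $X_1\sim P_1$ with
\begin{equation}\label{eq:null}
X_1(s)\supseteq X_0(s)\qquad\text{for all } s\le\tau .
\end{equation}
This includes $P_0=P_1$. We speak of a \emph{Markovian} pair if both laws are Markovian with continuous intensities.

Let $p_g^j(s)\coloneqq P_g[X(s)=j]$. Whenever limits of the stratified statistics are considered, we assume that the time of a transition $j\to k$ has a subdensity $f_g^{jk}$ bounded by a multiple of $p_g^j$. Without a subscript, $p^j$ and $f^{jk}$ denote the mixtures with weights $1-\pi$ and $\pi$. The pair has \emph{pooled rates} $\lambda^{jk}$ if these are bounded functions with $f^{jk}=p^j\lambda^{jk}$ almost everywhere. They are the rates estimated from blinded data. For $c\notin j$, the pooled hazard of endpoint $c$ in state $j$ is
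\[
h^c(j,s)\coloneqq\sum_{k:\ j\to k,\ c\in k}\lambda^{jk}(s).
\]

Let $\hat\mu^j(t,s)$ be the proportion of experimental patients among those with $X_i(s-)=j$ and $C_i(t)\ge s$. The statistic of \cite{Danzer} is $\mathbf U=(U^1,\dots,U^d)$ with
\[
U^c(t)=\frac1{\sqrt n}\sum_{i=1}^n \ind_{\{T_i^c\le C_i(t)\}}\Big(Z_i-\hat\mu^{X_i(T_i^c-)}(t,T_i^c)\Big).
\]

\section{The limit of the multivariate process and its sign}\label{sec:sign}
Fix analysis dates $t_r$ and coefficients $\nu_r$, and put $K\coloneqq\sum_r\nu_rG_{t_r}$. Lemma \ref{lem:limit} shows that $n^{-1/2}\sum_r\nu_rU^c(t_r)$ converges to
\begin{equation}\label{eq:drift}
D^c(K)\coloneqq\pi\int_0^\tau K(s)\sum_{j\to k:\ c\in k\setminus j}\big(f_1^{jk}(s)-p_1^j(s)\lambda^{jk}(s)\big)\,ds .
\end{equation}
This covers cumulative statistics and stagewise increments. We write $\mathbf D=(D^1,\dots,D^d)$. By a \emph{weight function} we mean a continuous, piecewise continuously differentiable $K$ on $[0,\tau]$ with $K(\tau)\ge0$. Values at the end points are understood as one-sided limits, so a common follow-up time $\tau$ corresponds to $K\equiv1$.

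For $a\in[0,\infty)^d$, define
\begin{equation}\label{eq:r}
H_a(j,s)\coloneqq\sum_{c\notin j}a_c h^c(j,s),\qquad r_a(j,s)\coloneqq K(s)H_a(j,s)-K'(s)\sum_{c\notin j}a_c .
\end{equation}
Let the pooled rates be continuous and positive. By Theorem \ref{thm:criterion}, $a^T\mathbf D(K)\ge0$ holds for all no-benefit pairs with these rates if and only if
\begin{equation}\label{eq:criterion}
r_a(k,s)\le r_a(j,s)\qquad\text{for every transition } j\to k \text{ and almost every } s.
\end{equation}
For a nonincreasing $K$, it is sufficient that $H_a$, the weighted hazard of the outstanding endpoints, never increases at a transition. In the illness-death model, with states numbered $0,1,2$ as usual, this reads
\begin{equation}\label{eq:idm}
a_{\text{OS}}\,(\lambda^{12}-\lambda^{02})\le a_{\text{PFS}}\,(\lambda^{01}+\lambda^{02}).
\end{equation}
For $d=1$ the condition on $H_a$ always holds. The cumulative unstratified statistics of \cite{WeiLachin, Lin} therefore cannot be reversed, and \eqref{eq:example} is caused by the stratification.

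Now let all subsets be states and let the pooled rates be constant. Define the baseline hazards and the excess relative risks after a first event by
\begin{equation}\label{eq:M}
b_c\coloneqq h^c(\emptyset),\qquad M_{ec}\coloneqq\frac{h^c(\{e\})}{b_c}-1\quad(e\ne c),\qquad M_{cc}\coloneqq0 .
\end{equation}
Suppose that $M_{ec}>0$ for $e\ne c$, and let $\kappa$ be the largest eigenvalue of $M$. Consider an analysis with a positive minimum follow-up, so that $K=G_t$ equals $1$ near $0$. Theorem \ref{thm:threshold} gives the following.
\begin{itemize}
\item If $\kappa>1$, some Markovian no-benefit pair makes all $d$ components tend to $-\infty$.
\item If $\kappa\le1$ and the excess risks of several events are additive, no no-benefit pair makes all $d$ limits negative. For $d=2$, with relative risks $\rho_{ec}=1+M_{ec}$, complete reversal is thus possible if and only if $(\rho_{12}-1)(\rho_{21}-1)>1$.
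\item Without additivity, complete reversal is impossible if every event multiplies every outstanding hazard by a factor in $[1,d/(d-1)]$. This constant is sharp, since $\kappa>1$ when all factors are larger.
\end{itemize}

The reversal can also affect every stage of a trial. Let accrual be uniform on $[0,A]$ without dropout, so that $G_t(s)=\min\{1,(t-s)_+/A\}$, and let all interim analyses take place by time $A$. If $(\kappa-1)b_ct_1>1$ for all $c$, every $K=G_{t_r}-G_{t_{r-1}}$, with $t_0=0$, satisfies the hypothesis of Theorem \ref{thm:threshold}(i). One Markovian no-benefit pair then sends every component of every stagewise increment to $-\infty$.

\section{A power bound for group sequential and adaptive designs}\label{sec:designs}
One may hope to repair the sign by other weights or by an entirely different test. We therefore allow any \emph{test} $\varphi$, meaning a measurable function of $(Z_i,X_i)_{i\le n}$ with values in $[0,1]$. Every adaptive design with allocation probability $\pi$, at most $n$ patients and no follow-up beyond $\tau$ defines such a function. It is obtained by averaging the final decision over recruitment, dropout and any external randomisation. In this section $\tau=\infty$ is allowed.

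In a \emph{progressive model}, the states are the sets $\{1,\dots,j\}$, written $j=0,\dots,d$, and $d$ is death. The transitions are all $j\to j+1$ and possibly some direct deaths $j\to d$. Let both arms be Markovian with constant positive intensities. Let $\gamma_g^j$ be the total exit rate from $j$ in group $g$, and put $\Delta_j\coloneqq\gamma_0^j-\gamma_1^j$. For $1\le m\le d$, define the reduced outcome
\[
O_m\coloneqq\big(V,\ X(V-),\ (X(s))_{V\le s\le\tau}\big),\qquad V\coloneqq T^m\wedge\tau .
\]
It omits the times of all transitions before $V$. In particular, $O_d$ records only survival up to $\tau$ and the last stage reached alive. Theorem \ref{thm:reduction} shows that if
\begin{equation}\label{eq:increasing}
\Delta_0\le\Delta_1\le\dots\le\Delta_{m-1},
\end{equation}
then every test with level $\alpha$ on Markovian no-benefit pairs is matched in power by a level $\alpha$ test that uses only the allocations and $O_m$. This holds for every $n$. The idea of averaging over a coordinate in which the likelihood ratio has the wrong monotonicity comes from order-restricted inference \cite{RWD}. Here it can be carried out exactly and without leaving the Markov class.

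\subsection{Local power and sample size}
Consider a \emph{chain}, that is, a progressive model with transitions $j\to j+1$ only. Let $d\ge2$, and let $P$ be the chain with rates $\lambda_0,\dots,\lambda_{d-1}>0$. For $\theta>0$, let group $g$ have the rates
\begin{equation}\label{eq:local}
\lambda_j\exp\{-(g-\pi)\theta/\sqrt n\},
\end{equation}
so that all transitions share the hazard ratio $e^{-\theta/\sqrt n}$. With $\lambda_d\coloneqq0$ and moments taken under $P$, put
\begin{equation}\label{eq:score}
S\coloneqq\sum_{c=1}^d\Big\{(\lambda_{c-1}-\lambda_c)(T^c\wedge\tau)-\ind_{\{T^c\le\tau\}}\Big\},\qquad I\coloneqq\Var S,\qquad I_m\coloneqq\Var\E[S\mid O_m].
\end{equation}
As $-S$ is a compensated counting process, $I$ is the expected number of events per patient. For $0<\alpha<1$, write
\[
\Psi(J)\coloneqq\Phi\big(\theta\sqrt{\pi(1-\pi)J}-\Phi^{-1}(1-\alpha)\big).
\]

When the arms are equal and Markovian and $\tau<\infty$, Corollary 2 of \cite{Danzer} gives, for any of our diagrams,
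\begin{equation}\label{eq:linear}
a^T\mathbf U(t)=-\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\pi)\zeta_{a,i}+o_{\PP}(1),\quad
\zeta_a\coloneqq\int_0^{C(t)}\!H_a(X(s),s)\,ds-\sum_c a_c\ind_{\{T^c\le C(t)\}} .
\end{equation}
In the chain, $\zeta_a=S$ for $a=(1,\dots,1)$ and $C(t)=\tau$. By Le Cam's third lemma, the one-sided test based on $\sum_cU^c$ has limiting power $\Psi(I)$. This is optimal for testing equality.

Corollary \ref{cor:price} determines the best limiting power under the no-benefit hypothesis when all patients are followed to $\tau$:
\begin{equation}\label{eq:dichotomy}
\Psi(I)\ \text{ if } \lambda_0\ge\dots\ge\lambda_{d-1},\qquad\qquad
\Psi(I_d)\ \text{ if } \lambda_0\le\dots\le\lambda_{d-1}.
\end{equation}
In the second case, an optimal test orders patients by time of death and orders survivors by their stage at $\tau$, as in a worst-rank analysis \cite{Lachin}. It ignores the times of all $d-1$ intermediate events. The Pitman sample size factor $I/I_d$ exceeds $1$ unless all rates are equal, and its supremum is $d$.

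The threshold $d/(d-1)$ reappears here. Take $d$ exchangeable endpoints that occur one at a time, each multiplying the outstanding hazards by $\rho$. The number of events is a chain with $\lambda_j\propto(d-j)\rho^j$, and the order of the labels is an independent uniform permutation. Attaching the same permutation to both members of a Markovian no-benefit pair gives a Markovian no-benefit pair, so the upper bounds carry over. The tests carry over because order statistics are monotone. If $\rho\le d/(d-1)$, the rates are nonincreasing and $\Psi(I)$ is attainable. If $\rho>d/(d-1)$, then $\lambda_0<\lambda_1$, and no valid test exceeds $\Psi(I_2)<\Psi(I)$.

\section{Application examples}\label{sec:application}
Scenario 1 of \cite{Danzer} has $(\lambda^{01},\lambda^{02},\lambda^{12})=(0.6,0.075,0.9)$ and a minimum follow-up of two years at the final analysis. Take these as pooled rates. By \eqref{eq:idm} and Theorem \ref{thm:criterion}, the sign of $a^T\mathbf U$ at that analysis is reliable exactly when $a_{\text{OS}}\le\frac{9}{11}a_{\text{PFS}}$. The equally weighted sum can be reversed by a Markovian pair. For the rates $(0.284,0.075,0.128)$ of their lung cancer case study, the bound on the ratio is about $6.8$, so the equally weighted sum cannot be reversed.

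The alternatives in Scenario 1 have $\Delta_0\in\{0.12,0.18,0.24\}$ and $\Delta_1\in\{0.135,0.18,0.225\}$. Five of the nine combinations satisfy \eqref{eq:increasing} with $m=2$. For these, no valid design beats the best test based on survival up to the horizon and on whether progression has occurred.

For a two-step chain with $\tau=\infty$ and $R\coloneqq\lambda_1/\lambda_0>1$, we have $I=2$ and
\begin{equation}\label{eq:series}
I_2=1+2R(R-1)\sum_{k=1}^\infty\frac1{(1+k(R-1))^3}.
\end{equation}
Table \ref{tab:price} lists the resulting factors.

\begin{table}[h]
\centering
\caption{Sample size of the best test of no benefit relative to the best test of equality (two-step chain, common hazard ratio, complete follow-up)}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$R$&$\le1$&1.5&2&3&5&10&$\to\infty$\\
\hline
Factor&1&1.04&1.11&1.23&1.41&1.63&2\\
\hline
\end{tabular}
\label{tab:price}
\end{table}

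\section{Discussion}\label{sec:discussion}
Our results leave the validity of \cite{Danzer} as a test of equality untouched. They show that a rejection with all components negative need not indicate benefit for anyone. In accelerating chains with a common hazard ratio, part of the power of the stratified test cannot be converted into evidence of benefit by any method.

Where $H_a$ does not increase at transitions, there is a positive counterpart. The score $\zeta_a$ in \eqref{eq:linear}, computed from planning rates with this property, is monotone in the event times. By Lemma \ref{lem:perm}, its permutation test at a fixed analysis date has level $\alpha$ on all no-benefit pairs. If the planning model is correct, this test has the same local power as the one-sided stratified test.

Some limitations remain. Theorems \ref{thm:criterion} and \ref{thm:threshold} concern the sign of the limit, and do not by themselves give uniform error control after a data-dependent design change. The necessity of \eqref{eq:criterion} is shown with Markovian arms only for violations at the start of follow-up in a first transition; otherwise our pair need not be Markovian. The bound of Theorem \ref{thm:reduction} also holds with staggered entry and direct deaths, but we do not claim that it is attained there.

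\section*{Appendix}

\subsection*{A.1 Proofs of the results on the sign}
We first express the limit through the state occupation probabilities. Throughout this part, $\varepsilon>0$ is small and $\varepsilon_g\coloneqq(g-\pi)\varepsilon$. Thus $\varepsilon_0<0<\varepsilon_1$, $\varepsilon_1-\varepsilon_0=\varepsilon$ and $(1-\pi)\varepsilon_0+\pi\varepsilon_1=0$.

\begin{lemma}\label{lem:limit}
In the framework of Section \ref{sec:framework}, $n^{-1/2}U^c(t)\overset{\PP}{\to}D^c(G_t)$. Let $y_c(s)\coloneqq P_1[T^c\le s]-P_0[T^c\le s]$. For every weight function $K$ and $a\in[0,\infty)^d$,
\begin{equation}\label{eq:identity}
\frac{a^T\mathbf D(K)}{\pi(1-\pi)}=K(\tau)\sum_ca_cy_c(\tau)+\int_0^\tau\sum_j\big(p_0^j(s)-p_1^j(s)\big)\,r_a(j,s)\,ds .
\end{equation}
\end{lemma}
\begin{proof}
Put $\mu^j\coloneqq\pi p_1^j/p^j$. Condition on the data of one patient who has an observed event at time $s$ from state $j$. Almost surely $p^j(s)G_t(s)>0$. The law of large numbers for the other patients then gives $\hat\mu^j(t,s)\to\mu^j(s)$. Both quantities lie in $[0,1]$ and the patients are exchangeable. Replacing $\hat\mu$ by $\mu$ therefore changes $n^{-1/2}U^c(t)$ by a term that tends to $0$ in $L^1$. What remains is an average of bounded independent terms with mean
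\[
\int_0^\tau G_t\sum_{j\to k:\ c\in k\setminus j}\big(\pi f_1^{jk}-\mu^jf^{jk}\big)\,ds=D^c(G_t).
\]

The definition of the pooled rates says that $\pi(f_1^{jk}-p_1^j\lambda^{jk})+(1-\pi)(f_0^{jk}-p_0^j\lambda^{jk})=0$. Hence
\[
f_1^{jk}-p_1^j\lambda^{jk}=(1-\pi)\big\{f_1^{jk}-f_0^{jk}+(p_0^j-p_1^j)\lambda^{jk}\big\}.
\]
Summing over the transitions with $c\in k\setminus j$ gives
\[
\frac{D^c(K)}{\pi(1-\pi)}=\int_0^\tau K\Big\{y_c'+\sum_{j\not\ni c}(p_0^j-p_1^j)\,h^c(j,\cdot)\Big\}ds .
\]
Integrate $Ky_c'$ by parts, using $y_c(0)=0$ and $y_c=\sum_{j\not\ni c}(p_0^j-p_1^j)$. Multiplying by $a_c$ and summing yields \eqref{eq:identity}.
\end{proof}

The next lemma brings the first event forward and leaves later events in place. It keeps both arms Markovian and preserves the pooled rates exactly.

\begin{lemma}\label{lem:pair}
Let $\lambda^{jk}$ be continuous and positive on $[0,\tau]$ for every transition, and let $p^j$ be the occupation probabilities of the Markov process with these intensities. Let $B$ be a set of states that can be entered only from $\emptyset$. For $k\in B$, let $w_k$ be a nonincreasing $C^1$ function with $w_k(\tau)=0$, and put $x_k\coloneqq p^kw_k$. For small $\varepsilon$, there is a Markovian no-benefit pair with pooled rates $\lambda^{jk}$ such that, for all $K$ and $a$,
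\begin{equation}\label{eq:pairdrift}
a^T\mathbf D(K)=\pi(1-\pi)\,\varepsilon\int_0^\tau\sum_{k\in B}x_k(s)\big\{r_a(\emptyset,s)-r_a(k,s)\big\}\,ds .
\end{equation}
\end{lemma}
\begin{proof}
Let $f^{jk}=p^j\lambda^{jk}$. Define
\[
p_g^\emptyset\coloneqq p^\emptyset-\varepsilon_g\sum_{k\in B}x_k,\qquad
p_g^k\coloneqq p^k+\varepsilon_gx_k,\qquad
f_g^{\emptyset k}\coloneqq f^{\emptyset k}+\varepsilon_gx_k'\qquad(k\in B),
\]
and leave all other $p^j$ and $f^{jk}$ unchanged. These functions satisfy the balance equations $(p_g^k)'=\sum_jf_g^{jk}-\sum_lf_g^{kl}$ with the original initial values. For small $\varepsilon$, the intensities $\lambda_g^{jk}\coloneqq f_g^{jk}/p_g^j$ are continuous and positive. In particular, $\lambda_g^{kl}=\lambda^{kl}/(1+\varepsilon_gw_k)$ for $k\in B$, and the intensities out of states not in $B\cup\{\emptyset\}$ are unchanged.

Let $P_g$ be the Markov law with these intensities. The forward equations have a unique solution, so $P_g$ has the occupation probabilities $p_g^j$ and the subdensities $f_g^{jk}$. The perturbations cancel in the mixture, so the pooled rates are $\lambda^{jk}$. As $x_k(\tau)=0$, \eqref{eq:identity} gives \eqref{eq:pairdrift}.

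It remains to construct the coupling. Let $V$ be the minimum of $\tau$ and the exit time from $B\cup\{\emptyset\}$. The subdensities of all exits and the probabilities $p_g^j(\tau)$ do not depend on $g$. Hence $(V,X(V-),X(V))$ has the same law in both arms. The process cannot return to $B\cup\{\emptyset\}$, so the path after $V$ has the same conditional law as well. We let the two arms share all of these.

If $X(V-)=\emptyset$, the paths are now identical. If $V=v$ and $X(V-)=k\in B$, only the entry time into $k$ remains to be drawn. By the Markov property, its conditional distribution function at $u\le v$ is
\[
P_g[X(u)=k\mid X(v-)=k]=\frac{p^k(u)}{p^k(v)}\cdot\frac{1+\varepsilon_gw_k(u)}{1+\varepsilon_gw_k(v)}\cdot\exp\Big(-\int_u^v\frac{\sum_l\lambda^{kl}}{1+\varepsilon_gw_k}\,ds\Big).
\]
Since $w_k$ is nonnegative and nonincreasing, the last two factors are nondecreasing in $\varepsilon_g$. The quantile coupling therefore makes the entry no later in group $1$, which proves \eqref{eq:null}.
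\end{proof}

\begin{thm}\label{thm:criterion}
Fix rates $\lambda^{jk}$, a weight function $K$ and $a\in[0,\infty)^d$.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:criterion} holds, then $a^T\mathbf D(K)\ge0$ for every no-benefit pair with these pooled rates.
\item If the rates are continuous and positive and \eqref{eq:criterion} fails, then $a^T\mathbf D(K)<0$ for some no-benefit pair with these pooled rates.
\item If, in addition, $r_a(k,0)>r_a(\emptyset,0)$ for a state $k$ that can be entered only from $\emptyset$, the pair in (ii) can be chosen Markovian.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Every state $k\supsetneq j$ can be reached from $j$. Hence, for almost every $s$, \eqref{eq:criterion} gives $r_a(k,s)\le r_a(j,s)$ for all states $j\subseteq k$. Under the coupling \eqref{eq:null}, the integrand in \eqref{eq:identity} is $\E[r_a(X_0(s),s)-r_a(X_1(s),s)]\ge0$. Also $y_c(\tau)\ge0$.

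(ii) By piecewise continuity, $r_a(k,\cdot)>r_a(j,\cdot)$ on some interval $[s_0,s_1]\subset(0,\tau)$ for some transition $j\to k$. Let $P$ be the Markov law with intensities $\lambda$. Let $A$ be the event that $X(s_0)=j$ and that there is exactly one jump in $(s_0,s_1]$, leading to $k$. Then $P[A]>0$. Given $A$, the time $W$ of this jump has a positive density on the interval and is independent of the path outside it. Put
\[
\chi\coloneqq\ind_A\,(\E_P[W\mid A]-W),\qquad dP_g\coloneqq(1+\varepsilon_g\chi)\,dP .
\]
For small $\varepsilon$, these are probability laws with densities bounded away from $0$ and $\infty$. They satisfy the assumptions of Section \ref{sec:framework}, and their mixture is $P$. They differ only in the conditional law of $W$ given $A$, and
\[
x(s)\coloneqq P_1[A,W\le s]-P_0[A,W\le s]=\varepsilon\,\E_P[\chi\ind_{\{W\le s\}}]>0,\qquad s_0<s<s_1 .
\]
The quantile coupling of $W$ proves \eqref{eq:null}. On the interval, $p_0^j-p_1^j=x=p_1^k-p_0^k$. All other differences of occupation probabilities vanish. The right-hand side of \eqref{eq:identity} is thus $\int_{s_0}^{s_1}x\,\{r_a(j,\cdot)-r_a(k,\cdot)\}\,ds<0$.

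(iii) Apply Lemma \ref{lem:pair} with $B=\{k\}$ and $w_k(s)=(s_0-s)_+^2$ for a small $s_0>0$.
\end{proof}

\begin{thm}\label{thm:threshold}
Let $d\ge2$, let all subsets of $\{1,\dots,d\}$ be states, and fix constant positive pooled rates. Assume that $M_{ec}>0$ for $e\ne c$ in \eqref{eq:M}, and let $\kappa$ be the Perron root of $M$.
\begin{enumerate}[label=(\roman*)]
\item Let $\mathcal K$ be a finite set of weight functions with $(\kappa-1)b_cK(0)+K'(0)>0$ for all $c$ and all $K\in\mathcal K$. Then there is a Markovian no-benefit pair with these pooled rates and $D^c(K)<0$ for all $c$ and all $K\in\mathcal K$.
\item Suppose that one of the following conditions holds for all states $j$ and all distinct $e,c\notin j$:
\begin{enumerate}[label=(\alph*)]
\item $\kappa\le1$ and $0\le h^c(j\cup\{e\})-h^c(j)\le b_cM_{ec}$;
\item $1\le h^c(j\cup\{e\})/h^c(j)\le d/(d-1)$.
\end{enumerate}
Then there is an $a\in(0,\infty)^d$ such that $a^T\mathbf D(K)\ge0$ for every nonincreasing weight function $K$ and every no-benefit pair with these pooled rates.
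\end{enumerate}
\end{thm}
\begin{proof}
The matrix $M$ is nonnegative and irreducible. By the Perron--Frobenius theorem, there are positive vectors $\xi$ and $v$ with $\xi^TM=\kappa\xi^T$ and $Mv=\kappa v$.

(i) Let $B$ consist of the singletons. Put $x(s)\coloneqq s(s_0-s)_+^2$ and $w_{\{e\}}\coloneqq\xi_ex/p^{\{e\}}$. The function $p^{\{e\}}$ is analytic, vanishes only at $0$, and has a positive derivative there. So $s/p^{\{e\}}(s)$ is positive and $C^1$ on $[0,\tau]$. On $[0,s_0)$, the logarithmic derivative of $w_{\{e\}}$ is $-2/(s_0-s)$ plus a bounded term that does not depend on $s_0$. For small $s_0$, Lemma \ref{lem:pair} therefore applies with $x_{\{e\}}=\xi_ex$.

Take for $a$ the $c$-th unit vector. Then $r_a(\emptyset,\cdot)-r_a(\{e\},\cdot)$ equals $Kb_c-K'$ for $e=c$ and $-Kb_cM_{ec}$ for $e\neq c$. By \eqref{eq:pairdrift},
\[
D^c(K)=-\pi(1-\pi)\,\varepsilon\,\xi_c\int_0^{s_0}x(s)\big\{(\kappa-1)b_cK(s)+K'(s)\big\}\,ds .
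\]
For small $s_0$, this is negative for all $c$ and all $K\in\mathcal K$.

(ii) We have $K\ge0$ and $K'\le0$. By Theorem \ref{thm:criterion}(i), it suffices to find $a$ such that, for all $j$ and $e\notin j$,
\[
H_a(j)-H_a(j\cup\{e\})=a_eh^e(j)-\sum_{c\notin j\cup\{e\}}a_c\big\{h^c(j\cup\{e\})-h^c(j)\big\}\ \ge\ 0 .
\]
In both cases $h^e(j)\ge b_e$. Under (a), take $a_c=v_c/b_c$. The difference is at least $v_e-(Mv)_e=(1-\kappa)v_e\ge0$. Under (b), take $a_c=1/b_c$ and put $z=|j|/(d-1)$. The first term is at least $1$, and the sum is at most
\[
\frac{d-1-|j|}{d-1}\Big(1+\frac1{d-1}\Big)^{|j|}\le(1-z)\exp(z)\le1 .\qedhere
\]
\end{proof}

\subsection*{A.2 Proofs of the power bound and its sharpness}

\begin{thm}\label{thm:reduction}
Let $P_0$, $P_1$ and $P$ be Markov laws with constant positive intensities on the same progressive diagram, and let $0<\tau\le\infty$. Suppose that $(P_0,P_1)$ satisfies \eqref{eq:increasing}. Let $\varphi$ be a test with rejection probability at most $\alpha$ at every Markovian no-benefit pair. Then there is a test $\psi$, depending only on $(Z_i,O_{m,i})_{i\le n}$, with
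\[
\E_{(P,P)}\psi\le\alpha\qquad\text{and}\qquad\E_{(P_0,P_1)}\psi=\E_{(P_0,P_1)}\varphi .
\]
In particular, the power of $\varphi$ is at most that of the level $\alpha$ Neyman--Pearson test of $(P,P)$ against $(P_0,P_1)$ based on these reduced data.
\end{thm}
\begin{proof}
Let $\Gamma_g$ be the conditional law of the path given $O_m$ under $P_g$. Define $\psi$ as the expectation of $\varphi$ when the path of each patient is redrawn independently from $\Gamma_{Z_i}$. The equality of the powers is immediate. Let $Q_g$ be the law obtained by drawing $O_m$ from its law under $P$ and completing the path by $\Gamma_g$. Then $\E_{(P,P)}\psi=\E_{(Q_0,Q_1)}\varphi$. It suffices to show that $(Q_0,Q_1)$ is a Markovian no-benefit pair.

\emph{Coupling.} Use the same $O_m$ in both arms, with $V=v$ and $X(V-)=j\le m-1$. Under $\Gamma_g$, the missing times $u_1,\dots,u_j$ have a density proportional to
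\[
\exp\Big(\sum_{c=1}^j(\gamma_g^c-\gamma_g^{c-1})u_c\Big)\qquad\text{on } 0<u_1<\dots<u_j<u_{j+1}\coloneqq v .
\]
Define $L_g^0\coloneqq1$ and
\[
L_g^c(w)\coloneqq\int_0^we^{(\gamma_g^c-\gamma_g^{c-1})u}L_g^{c-1}(u)\,du .
\]
Given $u_{c+1}=w$ and the later times, $u_c$ has the distribution function $L_g^c(u)/L_g^c(w)$ on $(0,w)$. The ratio $L_1^c(w)/L_0^c(w)$ is the average over $(0,w)$, with respect to $dL_0^c$, of
\[
e^{-(\Delta_c-\Delta_{c-1})u}\,L_1^{c-1}(u)/L_0^{c-1}(u).
\]
Running averages of a nonincreasing function are nonincreasing. By \eqref{eq:increasing} and induction, $L_1^c/L_0^c$ is thus nonincreasing for all $c\le m-1$. For $0<u\le w_1\le w_0$, it follows that
\[
\frac{L_1^c(u)}{L_1^c(w_1)}\ge\frac{L_0^c(u)}{L_0^c(w_1)}\ge\frac{L_0^c(u)}{L_0^c(w_0)} .
\]
Draw $u_j,\dots,u_1$ successively by inversion, with the same uniform variables in both arms. Each time is then no later in group $1$, which gives \eqref{eq:null}.

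\emph{Markov property.} The law of the missing times depends on $O_m$ only through $V$ and $X(V-)$. After $V$, the path under $Q_g$ therefore evolves with the intensities of $P$, whatever its past. Up to and including $V$, $Q_g$ has a density $\eta(V,X(V-),X(V))$ with respect to $P_g$. Writing $p^j$ and $\lambda^{jk}$ for the quantities under $P$, and $\lambda_g^{jk}$ for the intensities of $P_g$,
\[
\eta(s,j,k)=\frac{p^j(s)\lambda^{jk}}{p_g^j(s)\lambda_g^{jk}}\quad(j<m\le k),\qquad\eta(\tau,j,j)=\frac{p^j(\tau)}{p_g^j(\tau)} .
\]
This is positive and continuous in $s$, also at $0$, because $p^j(s)$ and $p_g^j(s)$ are both of exact order $s^j$.

On $\{X(s)=j\}$ with $j<m$, the variable $\eta$ is a function of the path from $s$ onwards. Reweighting by $\eta$ thus preserves the conditional independence of past and future; this is Doob's $h$-transform. Let $q_j(s)\coloneqq\E_{P_g}[\eta\mid X(s)=j]$. The intensity of $Q_g$ for $j\to k$ is $\lambda_g^{jk}q_k(s)/q_j(s)$ if $k<m$, and $\lambda_g^{jk}\eta(s,j,k)/q_j(s)$ if $k\ge m$. The $q_j$ are positive, and finite for $s>0$ since $\sum_{j<m}p_g^jq_j\le1$. They solve the linear backward equations, and so extend continuously to positive values at $0$. Hence the intensities are continuous.
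\end{proof}

For attainment we use the known validity of permutation tests with monotone scores (see \cite{Caughey}). We include the short argument.

\begin{lemma}\label{lem:perm}
Let $\zeta(X,C)$ be a score that is nondecreasing in each event time, where $C$ is independent of $(Z,X)$. The test that rejects when the upper-tail permutation $p$-value of $\sum_iZ_i\zeta_i$ is at most $\alpha$ has level $\alpha$ at every no-benefit pair, for every $n$. If the arms are equal and $0<\Var\zeta<\infty$, it agrees with probability tending to $1$ with the test that rejects when
\[
n^{-1/2}\sum_i(Z_i-\pi)(\zeta_i-\E\zeta)>\Phi^{-1}(1-\alpha)\sqrt{\pi(1-\pi)\Var\zeta}.
\]
\end{lemma}
\begin{proof}
Under \eqref{eq:null}, patient $i$ has potential scores $\zeta_i^1\le\zeta_i^0$, independent of the allocations, and $\zeta_i=\zeta_i^{Z_i}$. Let $z$ be a permutation of the allocation vector. The difference $\zeta_i-\zeta_i^0$ is nonpositive and vanishes unless $Z_i=1$, in which case $z_i-Z_i\le0$. Hence
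\[
\sum_i(z_i-Z_i)\zeta_i\ge\sum_i(z_i-Z_i)\zeta_i^0 .
\]
The $p$-value is therefore at least the one computed from the $\zeta_i^0$, which is valid.

For the second claim we use the permutation central limit theorem \cite[Section 15.2]{LR}. For independent, identically distributed scores with finite positive variance, the permutation distribution of $n^{-1/2}\sum_i(Z_i-\bar Z)\zeta_i$ converges in probability to $\mathcal N(0,\pi(1-\pi)\Var\zeta)$. This statistic differs from the one in the lemma by $o_{\PP}(1)$.
\end{proof}

\begin{cor}\label{cor:price}
Consider the chain of Section \ref{sec:designs} with $d\ge2$, $0<\tau\le\infty$ and the alternatives \eqref{eq:local}.
\begin{enumerate}[label=(\roman*)]
\item Let $\lambda_0\le\dots\le\lambda_{m-1}$. If tests $\varphi_n$ have level $\alpha_n\to\alpha$ on the Markovian no-benefit pairs, the limit superior of their power is at most $\Psi(I_m)$. Moreover, $I_m<I$ if $\lambda_0<\lambda_{m-1}$.
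\item Let all patients be followed to $\tau$. There are tests with level $\alpha$ on all no-benefit pairs and limiting power $\Psi(I_d)$, and there are such tests with limiting power at least $\Psi(I/d)$. If $\lambda_0\ge\dots\ge\lambda_{d-1}$, there are such tests with limiting power $\Psi(I)$.
\item The supremum of $I/I_d$ over nondecreasing rates and finite $\tau$ is $d$. The same holds for $\tau=\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) The chain with rates $\lambda_je^{-\vartheta}$ is differentiable in quadratic mean at $\vartheta=0$ with score $S$. This property is preserved under a measurable map of the data, and the new score is the conditional expectation of the old one \cite[Lemma 25.34]{vdV}. For the reduced data, the log-likelihood ratio of \eqref{eq:local} against $(P,P)$ is therefore
\[
\frac\theta{\sqrt n}\sum_{i=1}^n(Z_i-\pi)\,\E[S_i\mid O_{m,i}]-\frac{\theta^2}2\pi(1-\pi)I_m+o_{\PP}(1).
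\]
The power of the Neyman--Pearson test at level $\alpha_n$ tends to $\Psi(I_m)$. Under \eqref{eq:local}, $\Delta_j$ is a common positive multiple of $\lambda_j$, so Theorem \ref{thm:reduction} applies.

On $\{T^m\le\tau\}$ and given $O_m$, the vector $(T^1,\dots,T^{m-1})$ has a density. By \eqref{eq:score}, $S$ is affine in this vector with coefficients $\lambda_{c-1}-\lambda_c$. If $\lambda_0<\lambda_{m-1}$, they are not all zero, and so $I-I_m=\E\Var(S\mid O_m)>0$.

(ii) By Lemma \ref{lem:perm}, contiguity and Le Cam's third lemma, a monotone score $\zeta$ with finite positive variance gives a valid test with limiting power $\Psi(\Cov(\zeta,S)^2/\Var\zeta)$, provided that the covariance is positive.

If the rates are nonincreasing, $S$ is monotone by \eqref{eq:score} and yields $\Psi(I)$. The score $\zeta=\lambda_0(T^1\wedge\tau)-\ind_{\{T^1\le\tau\}}$ is always monotone. Martingales of different transitions are orthogonal, so $\Cov(\zeta,S)=\Var\zeta=P[T^1\le\tau]\ge I/d$.

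The score $\zeta=\E[S\mid O_d]$ yields $\Psi(I_d)$ once we show that it is monotone. The parameter $\vartheta$ rescales time. With $g_j(s)\coloneqq-s\,(p^j)'(s)/p^j(s)$, differentiation of the likelihood of $O_d$ gives
\[
\zeta=\begin{cases}g_{d-1}(T^d)-1&\text{if } T^d\le\tau,\\ g_j(\tau)&\text{if } X(\tau)=j<d.\end{cases}
\]
It suffices to show that $g_{d-1}$ is nondecreasing and that $g_j\le g_{j-1}$ for $1\le j\le d-1$.

Let $\sigma_0,\dots,\sigma_{d-1}$ be the independent exponential sojourn times. Then
\[
g_{d-1}(s)-1=\E\Big[\sum_j(\lambda_j\sigma_j-1)\Bigm|\sum_j\sigma_j=s\Big].
\]
Efron's theorem \cite{Efron} states that, for independent variables with log-concave densities, the conditional expectation of a coordinatewise nondecreasing function given their sum is nondecreasing in the sum. This proves the first claim. The second claim says that
\[
\frac{p^j(s)}{p^{j-1}(s)}=\lambda_{j-1}\int_0^se^{-\lambda_jw}\,\frac{p^{j-1}(s-w)}{p^{j-1}(s)}\,dw
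\]
is nondecreasing in $s$. The function $p^{j-1}$ is proportional to a convolution of exponential densities, and so it is log-concave. Hence the integrand is nondecreasing in $s$, and the claim follows.

(iii) For nondecreasing rates, (i) and (ii) give $I_d\ge I/d$. For sharpness, take $\tau=\infty$, $\lambda_0=1$ and $\lambda_1=\dots=\lambda_{d-1}=R\ge2$, so that $I=d$. Let $W\coloneqq R\sum_{j\ge1}\sigma_j$. It has the gamma distribution with shape $d-1$ and is independent of $\sigma_0$, and
\[
S=(\sigma_0-1)+(W-d+1),\qquad T^d=\sigma_0+W/R .
\]
Given $T^d=t$, the density of $W$ is proportional to $w^{d-2}e^{-(1-1/R)w}$ on $(0,Rt)$. Its mean is at most $2(d-1)$, and it tends to $d-1$ as $R$ and $Rt$ tend to infinity. Keep $(\sigma_0,W)$ fixed and let $R\to\infty$. Since $RT^d\ge R\sigma_0\to\infty$, bounded convergence gives $\E[W-d+1\mid T^d]\to0$ in $L^2$. The $L^2$ norm of $\E[\sigma_0-1\mid T^d]$ is at most $1$. Thus $\limsup I_d\le1$, and $I/I_d\to d$.

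Finally, fix the rates and let $\tau\to\infty$. On $\{T^d\le\tau\}$, $S$ and $\E[S\mid O_d]$ coincide with their versions for $\tau=\infty$. The complement contributes at most $\E[(\sum_j\lambda_j\sigma_j+d)^2\ind_{\{T^d>\tau\}}]\to0$ to $I$ and to $I_d$. Both therefore converge to their values for $\tau=\infty$.
\end{proof}

It remains to derive \eqref{eq:series}. Take $\lambda_0=1$, $\beta\coloneqq R-1$ and $T\coloneqq\sigma_0+\sigma_1$. Then $S=T+\beta\sigma_1-2$, and $T$ has the density $(R/\beta)e^{-t}(1-e^{-\beta t})$. Given $T=t$, the variable $\sigma_1$ is exponential with rate $\beta$, truncated to $(0,t)$. Its variance is $\beta^{-2}-t^2e^{-\beta t}/(1-e^{-\beta t})^2$. Hence
\[
I_2=2-\beta^2\,\E\Var(\sigma_1\mid T)=1+R\beta\int_0^\infty\frac{t^2e^{-t}e^{-\beta t}}{1-e^{-\beta t}}\,dt=1+2R\beta\sum_{k=1}^\infty\frac1{(1+k\beta)^3}.
\]

\end{document}
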